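# Distributed Gaussian Detection with Unequal Covariances: The Communication Needed to Attain the Chernoff Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Running consensus is known to attain the Chernoff information in correlated Gaussian noise when the hypotheses differ only in their means. We determine exactly what it takes to attain it for two arbitrary nondegenerate Gaussian hypotheses. Sensors may interact without limit on the number of rounds, using adaptively chosen linear measurements and arbitrarily coded bits. For scalar sensors, the Chernoff information is attainable if and only if the fractions of data left untransmitted form an approximate projective packing of the graph of $S_0^{-1}-S_1^{-1}$, where $S_0,S_1$ are the covariances. In that case a running consensus detector attains it over time varying networks. Otherwise no finite bit rate closes the gap. Forwarding raw samples is optimal on perfect graphs but can be strictly suboptimal in general, and the optimal rate is not computable. For protocols that use only bits, we find the loss in the exponent up to constant factors at all rates. For networks with link capacities, we give a cut condition that is exact on trees and tight within a logarithmic factor on every undirected network.

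## I. Introduction

We study how much a sensor network must communicate in order to decide between two hypotheses as reliably as a fusion center that sees all the data. After $k$ observations, the Bayes error of the fusion center is $e^{-kC+o(k)}$, where $C$ is the Chernoff information.

Bajović, Jakovetić, Xavier, Sinopoli and Moura [1] showed that running consensus attains $C$ at every node of a time varying network, for a shift of the mean in spatially correlated Gaussian noise. Their proof uses the fact that the log-likelihood ratio (LLR) is then a sum of local terms. This generally fails when the hypothesis also changes the covariance, as it does when several sensors hear a common random source. The LLR then contains products of observations made at different nodes.

We solve the general Gaussian case. For scalar sensors the answer is geometric. Each sensor publishes its record of $k$ samples except for the component in some subspace of $\mathbb R^k$. The exponent $C$ is attainable exactly when these hidden subspaces can be made asymptotically orthogonal for every two sensors that interact in the LLR (Theorem 6). The converse allows adaptive measurements together with arbitrary interactive coding at any finite bit rate. In particular, the number of bits needed to attain $C$ is either $O(\log k)$ or more than linear in $k$. Theorem 12 quantifies the loss at finite bit rates, and Theorem 13 treats link capacities.

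We next review related work. Running consensus detection is due to Braca et al. [2]. Later analyses cover non-Gaussian observations [3], node-dependent rates in random networks [4], and the constant in front of the exponential [5]. In all of them the LLR is a sum of local terms. For Markov random fields, the schemes of [6], [7] forward raw samples to nodes that evaluate the clique terms.

Testing under bit constraints goes back to Ahlswede and Csiszár [8], and the zero-rate problem for positive laws on finite alphabets was solved in [9]. Watanabe [10] studies the rate needed to attain the centralized Stein exponent. Exact results at positive rates are known in special cases, mostly with two terminals; see [11] for recent ones and [12] for interactive inference of a correlation. We know of no earlier characterization of the rates that attain $C$ for general Gaussian hypotheses and $N$ interacting sensors.

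Several ingredients have precedents. Abelson [13] proved a rank lower bound for the *exact* two-party computation of a function by smooth messages. A detector need not compute the LLR, and our protocols need not be smooth, so we need a different argument. Our key estimate, Lemma 8, is related to the anticoncentration of inner products on large Gaussian rectangles due to Chakrabarti and Regev [14]. It concerns exponential moments, and it applies to rectangles of measure $e^{-bk}$ for every $b$. Its proof uses Talagrand's transport computation [15] and a coupling of small mutual information, in the spirit of [16]. Projective packings, and their connection to nonlocal games, are taken from Mančinska, Roberson and Varvitsiotis [17].

**Paper organization.** Section II collects background. Section III gives the data and network models. Section IV examines the centralized test and defines the rate region. Section V presents the detector and proves the results. Section VI summarizes.

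## II. Background

Logarithms are natural. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\overline{\rm tr}$ for the trace divided by the dimension. Projections are orthogonal.

### A. Chernoff information and the tilted law

Let $P_0\ne P_1$ be equivalent laws, let $L=\log(dP_1/dP_0)$, and let $L_k$ be the sum of $L$ over $k$ i.i.d. observations. The function $s\mapsto\log\mathbb E_0e^{sL}$ attains its minimum $-C$ at some $\lambda\in(0,1)$. For positive priors, $C$ is the best Bayes error exponent of any test [18].

Define $dQ=e^{C+\lambda L}dP_0$. Under $Q$, the variable $L$ has mean zero and finite variance. With $\theta_0=-\lambda$ and $\theta_1=1-\lambda$,
$$dP_l^{\otimes k}=e^{-kC+\theta_lL_k}\,dQ^{\otimes k},\qquad l=0,1.\tag{1}$$
Hence, for any function $T$ of the data and of independent randomness,
$$\mathbb E_l\,e^{-\theta_l(L_k-T)}=e^{-kC}\,\mathbb E_Q\,e^{\theta_lT}.\tag{2}$$
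Suppose a test decides $H_1$ when a statistic is positive, and this statistic is always within $h$ of a variable $X$. Markov's inequality gives
$$P_l(\text{error})\le e^{h}\,\mathbb E_l\,e^{-\theta_lX}.\tag{3}$$

### B. Projective packings

**Definition 1.** The *packing body* $\mathcal P(\mathcal G)$ of a graph $\mathcal G$ on $N$ vertices consists of the $p\in[0,1]^N$ with the following property. For every $\varepsilon>0$ there are $d\geq1$ and projections $\Pi_1,\dots,\Pi_N$ on $\mathbb R^d$ such that $\overline{\rm tr}\,\Pi_i\ge p_i-\varepsilon$ for all $i$, and $\overline{\rm tr}\,\Pi_i\Pi_j\le\varepsilon$ for all edges $ij$.

This is the approximate version of the projective packings of [17], which require $\Pi_i\Pi_j=0$ on edges. We write $\mathrm{vc}(\mathcal G)$ for the vertex cover number. Its fractional version $\mathrm{vc}^*(\mathcal G)$ is the minimum of $\sum_i x_i$ over $x\ge0$ with $x_i+x_j\ge1$ on edges.

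## III. Distributed detection model: Data and network models

### A. Data model

At time $t$, sensor $i\in\{1,\dots,N\}$ observes $y_i(t)\in\mathbb R^{n_i}$. Put $n=\sum_in_i$. Under $H_l$, the stacked vectors $y(t)$ are i.i.d. with law $P_l=\mathcal N(m_l,S_l)$. The covariances are positive definite, $P_0\neq P_1$, and both priors are positive. The sensors are *scalar* if every $n_i=1$.

### B. Communication model and network model

Let $Y_i\in\mathbb R^{n_i}\otimes\mathbb R^k$ collect the first $k$ observations of sensor $i$.

**Definition 2.** A *protocol* produces a sequence of public messages. The earlier messages determine who speaks next, and which of two kinds of message is sent:

1. a *bit*, which is any Borel function of $Y_i$ and the earlier messages;
2. a *measurement* $u^\top Y_i\in\mathbb R$, where $u$ is any Borel function of the earlier messages.

The decision is a Borel function of the messages. A sequence of protocols has *rates* $(r,b)\in[0,\infty)^N\times[0,\infty)^N$ if, in every execution, sensor $i$ sends at most $r_ik+o(k)$ measurements and $b_ik+o(k)$ bits. Let $\mathcal E(r,b)$ be the supremum of $\liminf_k-\frac1k\log P^e(k)$ over such sequences, where $P^e(k)$ is the Bayes error.

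A decision made privately by a sensor costs one more bit. Randomization is allowed but does not help, since some value of the seed is at least as good as the average. Adding a function of earlier messages to a measurement conveys nothing new, so linear mixing is covered. Some restriction on real messages is necessary, because an unrestricted real number can encode all the data.

The rates count what each sensor originates. On a multihop network the messages are relayed; Section V-E charges for relaying as well. For running consensus we use the network model of [1].

**Assumption 3.** The weight matrices $W(t)$ are symmetric and stochastic. Their diagonal entries and their nonzero entries are at least some $W_{\min}>0$. For some $B$, the links active during any $B$ consecutive steps form a connected graph.

Put $\Phi(k,t)=W(k-1)\cdots W(t)$ and $\Phi(k,k)=I$. By the bound quoted as Lemma 10 in [1], there are $c_\Phi<\infty$ and $\beta<1$ with
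$$\big|[\Phi(k,t)]_{ij}-1/N\big|\le c_\Phi\,\beta^{k-t}.\tag{4}$$

## IV. Centralized detection: Structure of the optimal test

The tilted law is $Q=\mathcal N(m,S)$ for some $m$, with $S^{-1}=(1-\lambda)S_0^{-1}+\lambda S_1^{-1}$. Set
$$A=S_0^{-1}-S_1^{-1}.$$
We write $A_{ij}$ both for the $(i,j)$ block of $A$ and for its action $A_{ij}\otimes I$ on records of several samples. Let $X_i$ be $Y_i$ minus its mean under $Q$. Then
$$L_k=\sum_if_i(X_i)+\sum_{i<j}X_i^\top A_{ij}X_j,\tag{5}$$
where the $f_i$ are polynomials of degree at most two, with $|f_i(X_i)|=O(k+|X_i|^2)$. The case treated in [1] is $A=0$.

**Definition 4.** The region $\mathcal R$ consists of the $r\in[0,\infty)^N$ with the following property. For every $\varepsilon>0$ there are $d\ge1$ and projections $\Pi_i$ on $\mathbb R^{n_i}\otimes\mathbb R^d$ such that
$$\operatorname{rank}(I-\Pi_i)\le(r_i+\varepsilon)d,\qquad\|\Pi_iA_{ij}\Pi_j\|_F^2\le\varepsilon d\quad(i\ne j).\tag{6}$$

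For scalar sensors, the *interaction graph* $\mathcal G$ joins $i\ne j$ when $A_{ij}\ne0$. In that case $\|\Pi_iA_{ij}\Pi_j\|_F^2=A_{ij}^2\operatorname{tr}\Pi_i\Pi_j$. Thus, for $r\in[0,1]^N$,
$$r\in\mathcal R\iff\mathbf 1-r\in\mathcal P(\mathcal G).\tag{7}$$

Since $|y(t)|^2$ has a finite exponential moment, we can fix $M_0$ such that
$$P_l\Big(\sum_{t\le k}|y(t)|^2>M_0k\Big)\le e^{-kC}\qquad\text{for all }k\ge1,\ l=0,1.\tag{8}$$

## V. Distributed detection algorithm and its optimality

### A. Running consensus with hidden subspaces

**Lemma 5.** If $r\in\mathcal R$, there are projections $\Pi_i^{(d)}$ for every $d\geq1$ such that, as $d\to\infty$,
$$\operatorname{rank}(I-\Pi_i^{(d)})\le r_id+o(d),\qquad\max_{i\ne j}\|\Pi_i^{(d)}A_{ij}\Pi_j^{(d)}\|\to0.$$

*Proof.* Take projections satisfying (6) at some length $d_0$. Each $\Pi_iA_{ij}\Pi_j$ has at most $\sqrt\varepsilon\,d_0$ singular values above $\varepsilon^{1/4}$. Replace the range of $\Pi_i$ by the orthogonal complement, within it, of the corresponding left singular vectors for all $j$. All the operator norms are then at most $\varepsilon^{1/4}$, and each rank has dropped by at most $N\sqrt\varepsilon\,d_0$.

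For large $d$, take direct sums of copies, with the zero projection on the fewer than $d_0$ remaining time steps. Finally let $\varepsilon\to0$ slowly as $d\to\infty$. ∎

The detector divides time into consecutive blocks of lengths $d=1,2,3,\dots$. In the block of length $d$, let $Y_i$ and $X_i$ refer to that block, and write $\Pi_i=\Pi_i^{(d)}$.

1. Sensor $i$ publishes $Z_i=(I-\Pi_i)X_i$, which takes $\operatorname{rank}(I-\Pi_i)$ measurements. It also publishes a one-bit flag, raised if $|Y_i|^2>M_0d$.
2. If any flag is raised, all innovations for the block are zero. Otherwise sensor $i$ computes
$$\eta_i=f_i(X_i)+\sum_{j>i}X_i^\top A_{ij}Z_j+\sum_{j<i}Z_j^\top A_{ji}\Pi_iX_i+\frac{a_d}N,$$
where $a_d=\mathbb E_Q\sum_{i<j}X_i^\top\Pi_iA_{ij}\Pi_jX_j$.
3. The innovations enter the running consensus recursion
$$x(k+1)=\frac k{k+1}W(k)x(k)+\frac N{k+1}\eta(k+1),\qquad x(1)=0,\tag{9}$$
$NB$ steps after the block ends. At all other times $\eta(k)=0$. Sensor $i$ decides $H_1$ at time $k$ if $x_i(k)>0$.

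Under Assumption 3, a relayed message reaches a new node in every $B$ steps until all nodes have it. So the delay $NB$ suffices. The flags are used because quadratic innovations have only exponential tails, while (9) overweights recent innovations.

### B. Asymptotic optimality: The exact rate region

**Theorem 6.** For $r\in[0,\infty)^N$, the following are equivalent:

- (a) $r\in\mathcal R$;
- (b) $\mathcal E(r,0)=C$;
- (c) $\mathcal E(r,b)=C$ for some finite bit rates $b$.

If they hold, the detector (9) satisfies $\lim_k\frac1k\log P_i^e(k)=-C$ at every node $i$ of every network obeying Assumption 3.

We need three lemmas. The first represents a conditioned Gaussian vector as a function of a standard one, with a linear part that cannot be very degenerate.

**Lemma 7.** Let $\nu$ be the standard Gaussian law on $\mathbb R^D$ conditioned on a Borel set of measure $p>0$. There is a map $\Psi$ such that $w=\Psi(\xi)$ has law $\nu$ when $\xi\sim\mathcal N(0,I_D)$, and the singular values $s_u$ of $\Gamma=\mathbb E[w\xi^\top]$ satisfy
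$$\prod_{u=1}^D\min(1,s_u)\ge p\,e^{-D/2}.\tag{10}$$

*Proof.* Let $\Psi$ be the Knothe–Rosenblatt map. That is, $w_u=\Psi_u(\xi_1,\dots,\xi_u)$ is the nondecreasing function of $\xi_u$ that has the correct conditional law given $w_1,\dots,w_{u-1}$. Then $\Gamma$ is lower triangular.

Gaussian integration by parts gives $\Gamma_{uu}\ge\mathbb E\,\partial_u\Psi_u$. Here $\partial_u\Psi_u$ is the almost everywhere derivative, and the omitted singular part is nonnegative by monotonicity.

Almost surely, $\partial_u\Psi_u$ is the density of $\xi_u$ divided by the conditional density of $w_u$. Multiplying over $u$,
$$\prod_u\partial_u\Psi_u=p\,e^{(|w|^2-|\xi|^2)/2}.$$
Jensen's inequality now gives
$$\sum_u\log s_u=\sum_u\log\Gamma_{uu}\ge\log p+\tfrac12\mathbb E|w|^2-\tfrac D2.$$
By Bessel's inequality, $\sum_u\log\max(1,s_u)\le\frac12\|\Gamma\|_F^2\le\frac12\mathbb E|w|^2$. Subtracting proves (10). ∎

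**Lemma 8.** Let $w_1,\dots,w_N$ be independent, with $w_i$ standard Gaussian on $\mathbb R^{D_i}$ conditioned on a set of measure $p_i>0$. Let
$$F=\sum_iF_i(w_i)+\sum_{i<j}w_i^\top M_{ij}w_j,$$
where the $F_i$ are polynomials of degree at most two. Suppose that, for one pair $i<j$, the matrix $M_{ij}$ has $\ell\ge1$ singular values that are at least $\mu$. Then, for all $\theta\in\mathbb R$ and $\kappa\in[0,\frac12]$,
$$\log\mathbb Ee^{\theta F}\ge\theta\,\mathbb EF+\kappa|\theta|\,\ell\mu\big(p_ip_je^{-(D_i+D_j)/2}\big)^{1/\ell}-\kappa^2\big(D_i+|\theta|\,\|M_{ij}\|\,\mathbb E|w|^2\big).$$

*Proof.* Write $w_v=\Psi_v(\xi_v)$ for each $v$ by Lemma 7, and put $J=\Gamma_i^\top M_{ij}\Gamma_j$.

The product of the $\ell$ largest singular values of a matrix is the norm of its $\ell$th exterior power, so it is submultiplicative. Apply this to $M_{ij}=\Gamma_i^{-\top}J\,\Gamma_j^{-1}$. By (10), this product for $J$ is at least $\mu^\ell p_ip_je^{-(D_i+D_j)/2}$. The arithmetic–geometric mean inequality gives
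$$\|J\|_*\ge\ell\mu\big(p_ip_je^{-(D_i+D_j)/2}\big)^{1/\ell}.\tag{11}$$

Choose a partial isometry $O$ with $\operatorname{tr}(JO^\top)=\|J\|_*$. Let $\gamma$ be the standard Gaussian law of $(\xi_1,\dots,\xi_N)$. Let $\pi$ be the centered Gaussian law whose covariance differs from the identity only in that
$$\mathbb E_\pi\,\xi_i\xi_j^\top=\operatorname{sgn}(\theta)\,\kappa\,O.$$
Its relative entropy satisfies $\mathrm{KL}(\pi\|\gamma)\le-\frac{D_i}2\log(1-\kappa^2)\le D_i\kappa^2$. Every term of $F$ other than $w_i^\top M_{ij}w_j$ has the same expectation under $\pi$ and $\gamma$.

For that term, expand $w_i=\mathbb Ew_i+\Gamma_i\xi_i+R_i$, where $R_i$ contains the Hermite polynomials of degree at least two. Expand $w_j$ likewise. In coordinates that diagonalize $O$, normalized Hermite polynomials of $\xi_i$ and of $\xi_j$ are orthogonal under $\pi$ unless their multi-indices match. Matching polynomials of degree $q$ have correlation at most $\kappa^q$ in absolute value. Therefore
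$$\theta(\mathbb E_\pi F-\mathbb E_\gamma F)=\kappa|\theta|\,\|J\|_*+\theta\,\mathbb E_\pi R_i^\top M_{ij}R_j,$$
and
$$|\mathbb E_\pi R_i^\top M_{ij}R_j|\le\kappa^2\|M_{ij}\|\sqrt{\mathbb E|R_i|^2\,\mathbb E|R_j|^2}\le\kappa^2\|M_{ij}\|\,\mathbb E|w|^2.$$
Combine these with (11) and the Gibbs inequality $\log\mathbb E_\gamma e^{\theta F}\ge\theta\,\mathbb E_\pi F-\mathrm{KL}(\pi\|\gamma)$. ∎

In an execution of a protocol, the *hidden projection* $\Pi_i$ is the projection onto the orthogonal complement of the vectors $u$ used by sensor $i$. It may depend on the data.

**Lemma 9.** Fix $\alpha,\mu>0$ and $\bar b<\infty$, and consider protocols with finite rates $(r,b)$. Suppose that for all large $k$, every execution has a pair $i<j$ such that $b_i+b_j\le\bar b$ and at least $\alpha k$ singular values of $\Pi_iA_{ij}\Pi_j$ are at least $\mu$. Then
$$\limsup_k-\tfrac1k\log P^e(k)\le C-c\chi^2,\qquad\chi=\min\big\{1,\ \alpha\mu\,(2^{-\bar b}e^{-n})^{1/\alpha}\big\},$$
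where $c>0$ depends only on $P_0$ and $P_1$.

*Proof.* We may take the protocol to be deterministic. Stop it if a sensor would exceed its budget, and then pad with zero bits. Sensor $i$ now sends exactly $K_i=b_ik+o(k)$ bits along every sequence of messages, including sequences that never occur.

*Step 1: Removing the correlation.* Work under $Q^{\otimes k}$, and let $\sigma^2$ be the least eigenvalue of $S$. Write $Y=\zeta+\sigma g$, where $g$ is standard Gaussian and $\zeta$ is an independent Gaussian vector with covariance $(S-\sigma^2I)\otimes I$. Let $\mathcal F$ be generated by $\zeta$ and the messages. The decision is $\mathcal F$-measurable, so (1) gives
$$P^e(k)\ge\min_lP(H_l)\;e^{-kC}\;\mathbb E_Q\Big[\min_l\mathbb E_Q\big(e^{\theta_lL_k}\mid\mathcal F\big)\Big].\tag{12}$$

*Step 2: The law given $\mathcal F$.* Fix $\zeta$. For $\omega=(\omega_1,\dots,\omega_N)$ with $\omega_i\in\{0,1\}^{K_i}$, consider the *forced run*. In it, bits are read from $\omega$, while measurements are made honestly. Let $z^\omega$ be the list of measured values.

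Each measurement in this run is a linear functional of one $g_i$, up to a known shift, and is chosen using only earlier values. By induction on the messages, conditioning on $z^\omega$ fixes each $(I-\Pi_i)g_i$ and leaves the vectors $w_i=U_i^\top g_i$ independent and standard Gaussian. Here the columns of $U_i$ are an orthonormal basis of the range of $\Pi_i$.

Let $E_i^\omega$ be the event that every bit of sensor $i$ in the forced run agrees with its rule. Given $z^\omega$, this event depends only on $w_i$. Call its conditional probability $p_i^\omega$. The actual bits equal $\omega$ exactly on $\bigcap_iE_i^\omega$. Hence, given $\mathcal F$, the $w_i$ are distributed as in Lemma 8, with $p_i=p_i^\omega$ for the actual $\omega$.

*Step 3: The $p_i$ are not too small.* Still with $\zeta$ fixed, for $\varepsilon>0$,
$$\Pr(p_i\le\varepsilon)=\sum_\omega\mathbb E\Big[1_{\{p_i^\omega\le\varepsilon\}}\prod_jp_j^\omega\Big]\le\varepsilon\sum_\omega\Pr\Big(\bigcap_{j\ne i}E_j^\omega\Big)\le\varepsilon\,2^{K_i}.$$
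For the last inequality, fix $\omega_i$ and the data. Running the other sensors honestly determines their bit strings. So the events with a given $\omega_i$ are disjoint.

Combining this with Markov's inequality, the following all hold with probability at least $5/8$:
$$p_i\ge\frac{2^{-K_i}}{8N}\ \text{ for all }i,\qquad\mathbb E_Q(|g|^2\mid\mathcal F)\le8nk,\qquad|\mathbb E_Q(L_k\mid\mathcal F)|\le8\sqrt{k\operatorname{Var}_QL}.$$

*Step 4: Both exponential moments are large.* On this event, apply Lemma 8 conditionally to $F=L_k$. By (5), $M_{ij}=\sigma^2U_i^\top A_{ij}U_j$. Take the pair in the hypothesis and $\ell=\lceil\alpha k\rceil$. Since $D_i+D_j\le nk$, for large $k$ we have
$$\ell\mu\big(p_ip_je^{-(D_i+D_j)/2}\big)^{1/\ell}\ge\chi k.$$
Put $\theta_*=\min(\lambda,1-\lambda)$ and $K=n(1+8\sigma^2\|A\|)$. For both $l=0,1$ we obtain
$$\log\mathbb E_Q(e^{\theta_lL_k}\mid\mathcal F)\ge k\big(\theta_*\sigma^2\chi\kappa-K\kappa^2\big)-O(\sqrt k).$$
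Choose $\kappa=c_0\chi$ with $c_0=\min\{\frac12,\theta_*\sigma^2/(2K)\}$. The bracket is at least $c\chi^2$, where $c=\theta_*\sigma^2c_0/2$. Substituting into (12) completes the proof. ∎

*Proof of Theorem 6.* Trivially (b) implies (c).

*(c) implies (a).* If $r\notin\mathcal R$, there is $\varepsilon>0$ for which (6) has no solution at any length. For large $k$, the hidden projections satisfy the rank constraints in (6) with $d=k$. So every execution has a pair with $\|\Pi_iA_{ij}\Pi_j\|_F^2>\varepsilon k$.

This matrix has at most $nk$ singular values, each at most $\|A\|$. Those below $\mu=\sqrt{\varepsilon/(2n)}$ contribute at most $\varepsilon k/2$ to the squared norm. So at least $\alpha k$ of them are at least $\mu$, where $\alpha=\varepsilon/(2\|A\|^2)$. Lemma 9 with $\bar b=\sum_ib_i$ gives $\mathcal E(r,b)<C$.

*(a) implies (b) and the last assertion.* For the block of length $d$, put
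$$T_d=\sum_{i<j}X_i^\top\Pi_iA_{ij}\Pi_jX_j-a_d.$$
We have the identity
$$X_i^\top A_{ij}X_j=X_i^\top A_{ij}Z_j+Z_i^\top A_{ij}\Pi_jX_j+X_i^\top\Pi_iA_{ij}\Pi_jX_j.$$
By (5), the innovations of the block therefore sum to $V_d=(L_d-T_d)1_{\{\text{no flag}\}}$, where $L_d$ is the LLR of the block.

Under $Q$, the variable $T_d$ has the law of $\frac12\sum_{u\le nd}\tau_u(\xi_u^2-1)$ with $\xi$ standard Gaussian. Lemma 5 gives $\max_u|\tau_u|\to0$. Thus, for large $d$,
$$\log\mathbb E_Qe^{\theta_lT_d}=-\tfrac12\sum_u\big[\log(1-\theta_l\tau_u)+\theta_l\tau_u\big]=o(d).$$
By (2) and (8),
$$\mathbb E_le^{-\theta_lV_d}\le e^{-dC}\big(\mathbb E_Qe^{\theta_lT_d}+1\big)=e^{-dC+o(d)}.$$
The flags ensure that $|\eta_i|=O(d)$ always. In particular, the finitely many early blocks contribute only a constant factor.

The blocks injected by time $k$ are independent, have lengths $O(\sqrt k)$, and cover $k-O(\sqrt k)$ samples. The sum $V$ of their $V_d$ thus satisfies $\mathbb E_le^{-\theta_lV}\le e^{-kC+o(k)}$. Solving (9) gives $kx(k)=N\sum_{t\le k}\Phi(k,t)\eta(t)$. By (4), $|kx_i(k)-V|=O(\sqrt k)$ deterministically. Now (3) gives exponent at least $C$ at every node, and no test exceeds $C$.

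To obtain a protocol in the sense of Definition 2, replace (9) by having each sensor publish its total innovation rounded to an integer. This takes $O(\log k)$ bits and determines $V$ within $N$. The flags take $O(\sqrt k)$ bits, and sensor $i$ makes at most $r_ik+o(k)$ measurements. Hence $\mathcal E(r,0)=C$. ∎

**Remarks on Theorem 6.** If the ranks in (6) are at most $\varepsilon d$, then $\|\Pi_iA_{ij}\Pi_j\|_F^2\ge(1-2\varepsilon)d\,\|A_{ij}\|^2$. So $0\in\mathcal R$ exactly when $A$ is block diagonal. In that case $O(\log k)$ bits suffice: each sensor publishes a flag for (8) and its rounded term of (5). Otherwise no finite bit rate suffices. The separability used in [1] is therefore necessary for any protocol that uses only bits, at a finite rate, to attain $C$.

### C. Scalar sensors: Raw samples versus coding across time

By (7), the least total measurement rate $\sum_ir_i$ that attains $C$ depends only on the interaction graph. Call it $\rho(\mathcal G)$. Every graph occurs: take $S_0=I$ and $S_1^{-1}=I+\mathrm{Adj}(\mathcal G)/N$.

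**Corollary 10.**

1. Always $\mathrm{vc}^*(\mathcal G)\le\rho(\mathcal G)\le\mathrm{vc}(\mathcal G)$.
2. If $\mathcal G$ is perfect, rates $r\in[0,1]^N$ attain $C$ if and only if $\sum_{i\in U}r_i\ge|U|-1$ for every clique $U$. In this case $\rho=\mathrm{vc}$.
3. There is a problem with 18 sensors and $\rho=27/2$, for which protocols whose measurements are raw samples need total rate at least $14$, at any finite bit rate.

*Proof.* For a clique $U$ and projections as in Definition 1, put $\Sigma=\sum_{i\in U}\Pi_i$. Then
$$(\overline{\rm tr}\,\Sigma)^2\le\overline{\rm tr}\,\Sigma^2\le\overline{\rm tr}\,\Sigma+N^2\varepsilon.$$
So $\sum_{i\in U}p_i\le1$ on $\mathcal P(\mathcal G)$. Diagonal projections show that $\mathcal P(\mathcal G)$ contains the convex hull of the indicator vectors of independent sets. These two facts give part 1. For perfect graphs, that convex hull is cut out by nonnegativity and the clique inequalities [19], which gives part 2.

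For part 3, take the Kochen–Specker configuration of [20]. It has 18 unit vectors $v_i\in\mathbb R^4$ that form 9 orthonormal bases, with each vector in exactly two bases. Join two vectors when they share one of these bases. The projections $v_iv_i^\top$ give $r_i=3/4$, for a total of $27/2$. Summing the 9 clique inequalities shows that this is optimal.

An independent set meets each basis at most once, so it has at most 4 vertices, and $\mathrm{vc}\ge14$. If raw samples are published at a total rate below 14, every execution leaves some edge uncovered at a fraction of the times that is bounded below. Lemma 9 then applies. ∎

The next corollary shows that Definition 1 cannot be replaced by a computable formula.

**Corollary 11.** No algorithm approximates $\rho(\mathcal G)$ within an additive error of $1$ for all $\mathcal G$.

*Proof.* A game has a finite question set $\mathcal X$, answers $1,\dots,q$, a distribution on pairs of questions, and a winning predicate. A synchronous strategy consists of finite-dimensional projections $E_{x,a}$ with $\sum_aE_{x,a}=I$ for each $x$. It answers $(x,x')$ by $(a,a')$ with probability $\overline{\rm tr}\,E_{x,a}E_{x',a'}$.

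We use $\mathrm{MIP}^*=\mathrm{RE}$ [21] in the form of [22, Theorem 1.1]. From a Turing machine one can compute a game with two properties. If the machine halts, some synchronous strategy with real matrices always wins. Otherwise every synchronous strategy wins with probability at most $1/2$.

Form the game graph, following [17]. Its vertices are the pairs $(x,a)$. Two distinct vertices are joined if they have the same question, or if they form a losing combination for questions asked with positive probability. Delete each vertex that forms such a combination with itself. Let $N$ vertices remain. A perfect strategy gives $\rho\le N-|\mathcal X|$.

Conversely, suppose $\rho\le N-|\mathcal X|$. There is then a sequence of families of projections with $\sum_v\overline{\rm tr}\,\Pi_v\ge|\mathcal X|-o(1)$ and $\overline{\rm tr}\,\Pi_u\Pi_v=o(1)$ on edges. Put $\Pi_v=0$ at deleted vertices, and write $\|M\|_2^2=\overline{\rm tr}\,M^\top M$.

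Let $O_x=\sum_aa\,\Pi_{x,a}$. Round each eigenvalue of $O_x$ to a nearest element of $\{1,\dots,q\}$, and let $E_{x,a}$ be the resulting spectral projections. They form a strategy, and
$$\|(I-E_{x,a})\Pi_{x,a}\|_2\le2\|(O_x-aI)\Pi_{x,a}\|_2=o(1).$$
Consequently
$$\sum_v\|E_v-\Pi_v\|_2^2=|\mathcal X|-\sum_v\overline{\rm tr}\,\Pi_v+o(1)\le o(1).$$
These strategies win with probability tending to one, so the machine halts.

Thus the machine runs forever exactly when $\rho>N-|\mathcal X|$. The function $\rho$ is additive over disjoint unions, since dimensions can be matched by tensoring with identities. So an algorithm with error $1$ yields one with any prescribed error. It would make non-halting semidecidable, which is impossible. ∎

### D. The loss at finite bit rates

**Theorem 12.** Suppose the sensors are scalar and $\mathcal G$ has an edge. There are $c_1,c_2>0$, depending only on $P_0$ and $P_1$, such that for all $b\in[0,\infty)^N$,
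$$c_1\max_{ij\in\mathcal G}2^{-2(b_i+b_j)}\ \le\ C-\mathcal E(0,b)\ \le\ c_2\max_{ij\in\mathcal G}2^{-2(b_i+b_j)}.$$
With the best division of a total bit rate $b_{\rm tot}$, the loss is therefore of order $2^{-2b_{\rm tot}/\mathrm{vc}^*(\mathcal G)}$.

*Proof.* For the lower bound, fix an edge $ij$. With $o(k)$ measurements, the ranges of $\Pi_i$ and $\Pi_j$ intersect in dimension $k-o(k)$. Apply Lemma 9 with $\mu=|A_{ij}|$ and $\bar b=b_i+b_j$, and let $\alpha\uparrow1$.

For the upper bound, put $\delta=\max_{ij\in\mathcal G}2^{-(b_i+b_j)}$. The loss never exceeds $C$, so we may assume that $\delta$ is below a small constant. Every edge then has an endpoint with $b_i\ge4$.

A sensor with $b_i<4$ sets $\hat Y_i=0$. A sensor with $b_i\ge4$ uses the step $\Delta_i=9\sqrt{M_0}\,2^{-b_i}$ and an independent public dither $u_i$, uniform on $[-\Delta_i/2,\Delta_i/2]^k$. It publishes the integer vector $q_i$ nearest to $(Y_i+u_i)/\Delta_i$, and we set $\hat Y_i=\Delta_iq_i-u_i$. The protocol is abandoned if some $|Y_i|^2>M_0k$. By (8), this adds at most $e^{-kC}$ to the error. Otherwise, comparing volumes, the number of possible $q_i$ is at most
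$$\Big[\sqrt{2\pi e}\,\big(\sqrt{M_0}/\Delta_i+\tfrac32\big)\Big]^k\le2^{b_ik}.$$

Let $e_i=Y_i-\hat Y_i$ and $T=\sum_{i<j}A_{ij}\,e_i^\top e_j$. Since
$$Y_i^\top Y_j-e_i^\top e_j=Y_i^\top\hat Y_j+\hat Y_i^\top e_j,$$
the statistic $L_k-T$ is a sum of locally known terms. The sensors determine it within $N$ using $O(\log k)$ further bits.

At a quantizing sensor, the entries of $e_i$ are i.i.d. uniform on $[-\Delta_i/2,\Delta_i/2]$, independently of the data and of the other errors [23]. Under $Q$, the variable $T$ is therefore a sum of $k$ i.i.d. centered terms. Each entry of each $e_i$ has sub-Gaussian norm $O(2^{-b_i})$, so each term has subexponential norm $O(\delta)$. For small $\delta$, this gives $\log\mathbb E_Qe^{\theta_lT}=O(k\delta^2)$ [24, Section 2.7]. Now apply (2) and (3).

The last assertion holds because the maximum of $\min_{ij\in\mathcal G}(b_i+b_j)$ under $\sum_ib_i=b_{\rm tot}$ is $b_{\rm tot}/\mathrm{vc}^*(\mathcal G)$. ∎

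### E. Time varying networks with link capacities

We return to vector sensors and now count every real transmission. At time $t$, link $e$ can carry $c_e(t)$ real numbers in total over its two directions. The capacities are deterministic and have time averages $c_e=\lim_k\frac1k\sum_{t\le k}c_e(t)<\infty$. The links with $c_e>0$ form a connected graph.

A real message is a linear combination of the sender's samples and of the real messages it has received. Arbitrary bits may also be published at any finite rate. The coefficients and the schedule may depend on those bits. For a set $U$ of sensors, let $c(U)$ be the sum of $c_e$ over the links leaving $U$.

**Theorem 13.** If some node attains $C$, then
$$c(U)\ge\operatorname{rank}A_{U,U^c}\qquad\text{for every }U.\tag{13}$$
On a tree, (13) implies that all nodes can attain $C$ using $O(\log k)$ bits. On any network, the same holds if $c(U)\ge c_R\log N\cdot\operatorname{rank}A_{U,U^c}$ for every $U$, where $c_R$ is an absolute constant.

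*Proof.* Merge $U$ into one sensor and $U^c$ into another. The bits and the real messages that cross the cut form a protocol as in Definition 2, with at most $c(U)k+o(k)$ measurements in total. Compressing $A_{U,U^c}\otimes I$ by the hidden projections changes it by a matrix of at most that rank.

Let $\mu$ be the least nonzero singular value of $A_{U,U^c}$. By interlacing, at least $(\operatorname{rank}A_{U,U^c}-c(U))k-o(k)$ singular values remain at least $\mu$. If (13) fails, Lemma 9 gives an exponent below $C$.

For sufficiency on a tree, choose a root, and let $U_v$ be the set of sensors in the subtree of $v$. For each sample, $v$ sends its parent
$$h_v=A_{U_v^c,U_v}\,y_{U_v}.$$
This takes $\operatorname{rank}A_{U_v,U_v^c}$ real numbers, and it is linear in $y_v$ and the messages of the children.

Node $v$ can compute the interaction of $y_v$ with the subtree of each child. It can also compute the interaction between the subtrees of two children, because $y^\top My'=(M^\top y)^\top M^+(My')$, with $M^+$ the pseudoinverse. Every pair of sensors is thus accounted for at its lowest common ancestor, and the LLR is exactly a sum of locally known terms. Publishing flags for (8) and the rounded totals takes $O(\log k)$ bits. By (2) and (3), the exponent is $C$ per processed sample.

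For a general network we use Räcke's theorem [25]. It supplies a finitely supported distribution over trees whose leaves are the sensors. Internal vertices are mapped to sensors, and tree edges to paths between the images of their ends. If a tree edge separating $U$ from $U^c$ places load $c(U)$ on its path, then the expected load on each link $e$ is at most $c_R\log N\cdot c_e$. Divide the samples among the trees in proportion to their probabilities, and run the tree scheme on each. Under the stated hypothesis, the load per sample on $e$ is at most $c_e$.

It remains to schedule the transmissions. Divide time into windows of length $\lfloor\varepsilon k\rfloor$. Each window gives link $e$ capacity $c_e\varepsilon k+o(k)$. Keep a fraction $1-\varepsilon$ of the samples of each window as a batch, and advance every batch by one stage of the scheme per window. The batches in progress are at different stages, so the load in a window is at most the total load of one batch. This fits for large $k$. The number of stages does not depend on $k$ or $\varepsilon$, so $(1-O(\varepsilon))k$ samples are processed. Let $\varepsilon\to0$ slowly. ∎

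## VI. Summary

For two arbitrary nondegenerate Gaussian hypotheses, we characterized the measurement rates at which interacting sensors can attain the Chernoff information. For scalar sensors, the region is given by the packing body of the graph of $S_0^{-1}-S_1^{-1}$. Inside the region, running consensus with hidden subspaces is asymptotically optimal over time varying networks. Outside it, no finite bit rate restores optimality. The least total rate is the vertex cover number on perfect graphs, can be smaller on other graphs, and is not computable in general. With bits alone, the loss decays exponentially at a speed set by the fractional vertex cover number. We have not determined the exact exponent outside the region, or whether the logarithmic factor in Theorem 13 is needed.
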